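# The Sharp Label Complexity of Non-realizable Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kääriäinen proved that if the best classifier in a class $F$ has error at most $\beta$, then an active learner needs $\Omega(\beta^2\epsilon^{-2}\ln(1/\delta))$ labels to come within $\epsilon$ of it with confidence $1-\delta$, even when the labels are deterministic. We replace this bound by an asymptotic equality. For every VC class to which it applies, the label complexity is $(2+o(1))\beta^2\epsilon^{-2}\ln(1/\delta)$ as $\epsilon,\delta\to0$, and two batches of queries suffice to attain it. When random noise is allowed, the high-confidence constant is $8$ instead of $2$.

We also determine how the class enters the bound. For small $\epsilon$, the deterministic label complexity is $\Theta(\beta^2\epsilon^{-2}(D+\ln(1/\delta)))$ with universal constants. Here $D$ is the set-shattering dimension, which can equal one while the VC dimension is arbitrarily large. For the hardest classes of $N$ classifiers, the label complexity is asymptotically $2\beta^2\epsilon^{-2}(\sqrt{\ln N}+\sqrt{\ln(1/\delta)})^2$.

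## 1 Introduction

An active learner chooses which examples get labeled. When some classifier in the hypothesis class $F$ is perfect, this freedom can save exponentially many labels. Kääriäinen [1] showed that the savings are limited once the best classifier may have error $\beta>0$. If two members of $F$ agree somewhere and disagree on infinitely many points, then $\Omega(\beta^2\epsilon^{-2}\ln(1/\delta))$ queries are needed, even if the label is a function of the object. This bound has an unspecified constant and does not reflect the complexity of $F$.

For noisy labels, the order of the leading term is now known. Beygelzimer, Dasgupta and Langford [2] proved the lower bound $\Omega(d\beta^2/\epsilon^2)$, where $d$ is the VC dimension; see also [3]. Hanneke [4] proved the upper bound $O(\beta^2\epsilon^{-2}(d+\ln(1/\delta)))$, plus a lower-order term, for every class. These results leave the constant open. They also do not identify the right dimension for deterministic labels, because the lower bound of [2] puts noise on $d$ points, and $d$ queries reveal a deterministic target on those points.

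Deterministic labels have been studied further in passive learning. Ben-David and Urner [5] gave a lower bound in terms of the number $D$ of arbitrarily large sets that $F$ can shatter. Ben-David, Hanneke, Mansouri and Shaeiri [6] gave an upper bound, up to logarithms, in terms of a perturbed VC dimension, and asked whether the two match. Constants have also received attention in passive learning, through exact lower bounds on expected error [7] and distribution-dependent error exponents [8].

Our main result settles both the constant and the dimension in Kääriäinen's theorem. For every VC class covered by that theorem and every fixed $\beta\le1/2$, the deterministic label complexity is

$$(2+o(1))\,\frac{\beta^2}{\epsilon^2}\ln\frac1\delta\qquad\text{as }\epsilon,\delta\to0\text{ at any relative rate.}$$

For all small $\epsilon$ and all $\delta\le1/4$, it is within universal constant factors of $\beta^2\epsilon^{-2}(D+\ln(1/\delta))$. Thus, for deterministic labels, the $d$ in the leading term of [4] can be replaced by $D$ and by nothing of smaller order. The same argument closes the gap in the passive leading term left by [6].

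The upper bound rests on a reduction. Kääriäinen makes a problem hard by embedding it in a region of probability $2\beta$. We prove a converse: apart from a lower-order number of labels, active learning to accuracy $\epsilon$ costs no more than passive learning to accuracy about $\epsilon/(2\beta)$. The idea of isolating a difficult region and sampling it separately comes from [4], and is related to learning with abstention [9]. Our reduction isolates the region with one passive sample and loses no constant factor.

Two further results complete the picture. First, if $\delta\to0$ and then $\epsilon\to0$, noisy labels cost four times as much as deterministic ones. With deterministic labels, an undecided learner can split a disputed region between two classifiers, which it cannot do with a single noisy point. Second, we find the exact joint dependence on confidence and class size for the hardest finite classes.

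Section 2 fixes the model. Section 3 gives the algorithms, and Section 4 gives the lower bounds and the resulting characterizations. Section 5 lists what remains open.

## 2 Learning Model

A learning problem is a distribution $P$ on $\mathcal X\times\{-1,1\}$ with marginal $P_X$. We take $\mathcal X$ to be a standard Borel space, identified with a subset of $[0,1]$. We assume that $F$ is countable or pointwise separable. We write $P[\cdot]$ for expectation and $P_n[\cdot]$ for the average over $n$ independent examples.

A *soft classifier* is a function $h:\mathcal X\to[-1,1]$. Its error is $\operatorname{er}(h)=P[\ell(h(X),Y)]$, where $\ell(w,y)=(1-wy)/2$. Let $\nu=\inf_{f\in F}\operatorname{er}(f)$.

As in [1], a learner may draw unlabeled examples, query labels and randomize. It must output a $\pm1$-valued classifier, which need not belong to $F$. It is *$(\epsilon,\delta)$-successful* on a family of problems if, on each of them, its output has error at most $\nu+\epsilon$ with probability at least $1-\delta$.

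Let $n^{\rm noisy}$ be the infimum, over learners successful on all problems with $\nu\le\beta$, of the worst-case expected number of queries on those problems. Define $n^{\rm det}$ in the same way, using only the problems in which $Y$ is a function of $X$. Throughout,

$$0<\epsilon<\beta\le\tfrac12,\qquad 0<\delta\le\tfrac14,\qquad L=\ln(1/\delta),$$

and $C,c_0$ denote positive universal constants that may change between occurrences.

Our lower bounds allow the learner to know $P_X$ and query any point. Our algorithms query only sampled points, and they obey fixed budgets of labeled and unlabeled examples. The results therefore hold for pool-based and membership queries, and for fixed and expected budgets.

Following [5, 6], say that $F$ *shatters the sets* $B_1,\dots,B_m$ if, for each $c\in\{-1,1\}^m$, some $f\in F$ equals $c_j$ throughout $B_j$ for all $j$. The *set-shattering dimension* $D$ is the largest $m$ such that, for every $k$, $F$ shatters some $m$ sets of at least $k$ points each. Clearly $D\le d$. We assume $1\le d<\infty$.

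Call $F$ *rich* if, for every $M$, two of its members agree at some point and disagree on at least $M$ points. The hypothesis of [1] implies richness, and richness implies $D\ge1$.

We use three standard tools.

**(T1) Packing [10].** Suppose a class has VC dimension at most $d$ and its members pairwise disagree with probability at least $r$ under some distribution. Then it has at most $\exp(Cd\ln(2/r))$ members. Together with uniform convergence, this yields a *cover* from unlabeled data. A maximal $r/4$-separated subset $G\subseteq F$ on a large enough unlabeled sample has $\ln|G|\le Cd\ln(2/r)$, and with probability at least $1-\delta$ it satisfies $\min_G\operatorname{er}\le\nu+r$.

**(T2) Expected maxima [11].** For a finite $G\subseteq F$ and $|Y|\le1$, put

$$\rho_n=\sqrt n\;\mathbb E\max_{g\in G}(P_n-P)[Yg].$$

Then $\rho_n\le\sqrt{2\ln|G|}$. Dudley's bound gives $\rho_n\le C\,\mathbb E\int_0^1\sqrt{\ln \mathcal N(z^2)}\,dz$, where $\mathcal N(r)$ is the largest size of an $r$-separated subset of $G$ in the distance $P_n(g\ne g',Y\ne0)$. In particular, $\rho_n\le C\sqrt d$.

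**(T3) Bousquet's inequality [12].** Let $Z=\sup_u(P_n-P)[u]$ over a separable class of functions with $|u-P[u]|\le4$ and variance at most $\sigma^2$. With probability at least $1-e^{-b}$,

$$Z\le\mathbb EZ+\sqrt{2b(\sigma^2+8\mathbb EZ)/n}+4b/(3n).$$

## 3 Positive Result

We begin with the reduction, shown in Figure 1. Its first phase is a second-order multiplicative weights procedure in the spirit of [13]. At each point $x$, this phase decides a fraction $\kappa(x)$ of the prediction and defers the rest to a passive learner. The final prediction is stretched by $1/(1-\alpha)$, and the gain from stretching pays for the passive learner's excess error. Below, $\operatorname{clip}$ denotes truncation to $[-1,1]$, and $\alpha/0=\infty$.

> 1. Set $W(g)=1/|G|$ for all $g\in G$.
> 2. For $i=1,\dots,k$:
>    - Let $\mu_i=\sum_gW(g)g/\sum_gW(g)$ and $\kappa_i=\min\{1,\alpha/(1-|\mu_i|)\}$.
>    - Let $v_i=\kappa_i^2(1-\mu_i^2)/4$ and $u_i^g(x,y)=\kappa_i(x)\,y\,(g(x)-\mu_i(x))/2-v_i(x)$.
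>    - Draw $X_i$, query $Y_i$, and divide each $W(g)$ by $1-u_i^g(X_i,Y_i)/3$.
> 3. Let $A=\frac1k\sum_i(1-\kappa_i)$. Draw $\lceil C(n+L)/r\rceil$ unlabeled points, keeping each point $x$ with probability $A(x)$.
> 4. Query the first $n$ kept points and run the passive learner on them to get $h$. If fewer were kept, set $h=0$.
> 5. Output $H=\frac1k\sum_i\operatorname{clip}\Big(\dfrac{\kappa_i\mu_i+(1-\kappa_i)h}{1-\alpha}\Big)$.

**Fig. 1.** Reduction from active to passive learning.

**Lemma 1.** *Let $G$ be finite and $\alpha,r\in(0,1)$. Suppose that, for every problem $Q$ with deterministic labels and every $f\in G$, a passive learner given $n$ examples returns with probability at least $1-\delta$ a soft classifier $h$ with $Q[Y(f-h)]\le\alpha$. Let $k=\lceil3\ln(|G|/\delta)/r\rceil$. Then, on every $P$ with deterministic labels, the procedure of Figure 1 satisfies*

$$(1-\alpha)\operatorname{er}(H)\le\min_{f\in G}\operatorname{er}(f)+2r$$

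*with probability at least $1-3\delta$.*

*Proof.* Let $f$ attain the minimum. Fix a round and an example. Under the normalized weights, $u^g$ has mean $-v$ and second moment $v+v^2\le5v/4$. Since $u^g\le1$,

$$(1-u^g/3)^{-1}\le1+u^g/3+(u^g)^2/6.$$

The weighted mean of the right side is at most $1-v/3+5v/24\le1$. So the total weight never exceeds one, and hence $\prod_i(1-u_i^f(X_i,Y_i)/3)\ge1/|G|$.

The partial products of $(1-u_i^f(X_i,Y_i)/3)\exp(P[u_i^f]/3)$ form a nonnegative supermartingale starting at one. By Markov's inequality, with probability at least $1-\delta$,

$$\frac1k\sum_iP[u_i^f]\le\frac{3\ln(|G|/\delta)}k\le r.\tag{1}$$

Next, for $w\in[-1,1]$ and $y=\pm1$,

$$(1-\alpha)\,\ell\Big(\operatorname{clip}\frac w{1-\alpha},y\Big)\le\ell(w,y)-\frac12\min\{\alpha,1-|w|\}.\tag{2}$$

If $|w|\le1-\alpha$, this is an equality. Otherwise, both sides vanish when $y=\operatorname{sign}w$, and for the other label the inequality reads $1-\alpha\le|w|$.

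Apply (2) to $w=\kappa\mu+(1-\kappa)h$, and write $z=1-|\mu|$. Both $\alpha$ and $1-|w|$ are at least $\kappa z$. Moreover, $\kappa z=\alpha$ whenever $\kappa<1$, and $1-\mu^2\le2z$. Therefore

$$\frac{\kappa z}2=\frac{(1-\kappa)\kappa z}2+\frac{\kappa^2z}2\ge\frac{(1-\kappa)\alpha}2+v.$$

Since $\ell(w,y)-\ell(f,y)=y(f-w)/2$, the left side of (2) is at most

$$\ell(f,y)+u^f+\tfrac12(1-\kappa)\big(y(f-h)-\alpha\big).$$

Averaging over the rounds and over $P$, and using (1), gives

$$(1-\alpha)\operatorname{er}(H)\le\operatorname{er}(f)+r+\tfrac12P\big[A\,(Y(f-h)-\alpha)\big].$$

Condition on the first phase. If $P[A]\le r$, the last term is at most $r$. Otherwise, a Chernoff bound shows that $n$ points are kept with probability at least $1-\delta$. These are independent examples from $Q=A\cdot P/P[A]$, which has deterministic labels. The last term is then nonpositive unless the passive learner fails. ∎

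We now need a passive learner with the best constant. Minimizing empirical error does not achieve it, so we add a quadratic penalty that makes the learner hedge. The resulting cancellation of a variance term is the mechanism of $Q$-aggregation [14].

**Lemma 2.** *Let $G$ be finite and $|Y|\le1$. There is a rule that, for every $P$ and every $f\in G$, returns from $n$ examples a soft classifier $h$ such that, with probability at least $1-\delta$,*

$$P[Y(f-h)]\le\frac{\sqrt{2L}+\rho_n+C}{\sqrt n}+\frac{C\ln(|G|/\delta)}n.$$

*Proof.* Put $J=\lceil L\rceil$, $b=\ln(2J/\delta)$ and $t=\sqrt{2b/n}$. Let $h$ maximize $P_n[Yh-th^2/2]$ over the convex hull of $G$. Optimality in the direction of $f$, together with $2h(f-h)=1-h^2-(f-h)^2$, gives

$$P_n[Y(f-h)]\le tP_n[h(f-h)]\le\frac t2\big(1-P_n[(f-h)^2]\big).$$

Let $\Delta=\max_{g,g'\in G}|(P_n-P)[gg']|$. By Hoeffding's inequality, $\Delta\le\sqrt{2\ln(4|G|^2/\delta)/n}$ with probability at least $1-\delta/2$. Write $\sigma^2=P[(f-h)^2]$. Expanding the square yields

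$$P_n[Y(f-h)]\le\frac t2(1-\sigma^2+3\Delta).\tag{3}$$

For each $j=1,\dots,J$, apply (T3) to the functions $Y(h'-f)$ with $h'$ in the convex hull and $P[(f-h')^2]\le4j/J$. Each expected supremum is at most $\rho_n/\sqrt n$. All $J$ bounds hold together with probability at least $1-\delta/2$. Take the least $j$ whose class contains $Y(h-f)$, and use $\sqrt x\le(1+x)/2$. This gives

$$(P_n-P)[Y(h-f)]\le(1+4t)\frac{\rho_n}{\sqrt n}+\frac t2\Big(1+\sigma^2+\frac4J\Big)+\frac{4b}{3n}.\tag{4}$$

When (3) and (4) are added, $\sigma^2$ cancels. We have $t+2t/J\le(\sqrt{2L}+C)/\sqrt n$. Each of $t\Delta$, $t\rho_n/\sqrt n$ and $b/n$ is at most $C\ln(|G|/\delta)/n$. ∎

The next lemma replaces $d$ by $D$ once the heavy points have been set aside.

**Lemma 3.** *If $D\ge1$, there are $\tau\in(0,1)$ and $n_0$, depending only on $F$, with the following property. Suppose $Y=0$ on every point of probability greater than $\tau$. Then $\rho_n\le C\sqrt D$ for all finite $G\subseteq F$ and all $n\ge n_0$.*

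*Proof.* Choose $k_0$ such that $F$ shatters no $D+1$ sets of at least $k_0$ points each. Choose $r_0\in(0,1)$ with $\int_0^{\sqrt{r_0}}\sqrt{d\ln(2/z^2)}\,dz\le1$. Let $N_0$ be the bound in (T1) at $r=r_0$, and put $\tau_0=r_0/(k_02^{N_0+1})$.

Suppose first that $P_n(X=x,Y\ne0)\le\tau_0$ for every $x$. Let $V\subseteq G$ be $r$-separated in the distance of (T2), where $r\ge r_0$ and $|V|\ge2$. Then $|V|\le N_0$, so the sign patterns of $V$ divide $\mathcal X$ into at most $2^{N_0}$ cells. Let $B$ be the union of the cells with fewer than $k_0$ points. Then $P_n(X\in B,Y\ne0)\le r/2$, so $V$ is $r/2$-separated under $P_n(\cdot\mid X\notin B)$.

Outside $B$, the class $V$ has VC dimension at most $D$. Indeed, if it shattered $D+1$ points there, it would shatter their cells. Hence $\ln|V|\le CD\ln(4/r)$ by (T1). Using this bound for $z^2\ge r_0$, and (T1) with $d$ for smaller $z$, shows that the integral in (T2) is at most $C\sqrt D$.

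Finally, $\mathbb E\sum_xP_n(X=x,Y\ne0)^2\le\tau+1/n$. The supposition above therefore fails with probability at most $(\tau+1/n)/\tau_0^2$. Choose $\tau$ and $n_0$ to make this at most $1/\sqrt d$. The integral is always at most $C\sqrt d$, so this event contributes at most $C$ to its expectation. ∎

It remains to turn a soft classifier into a classifier. Random rounding is accurate on light points, and memorization, as used in [5, 6], handles heavy points. A moment calculation of the kind used for the missing mass [15] treats both at once.

**Lemma 4.** *Suppose the labels are deterministic and $r\in(0,1)$. Using unlabeled data and $k=\lceil(L+1)/r\rceil$ random labeled examples, any soft classifier $H$ can be converted into a classifier that has error at most $\operatorname{er}(H)+r$ with probability at least $1-2\delta$.*

*Proof.* Draw an unlabeled sample and divide $[0,1]$ into cells, namely the sampled points and the gaps they leave. By uniform convergence over intervals, a large enough sample ensures with probability at least $1-\delta$ that every gap has probability at most $k^{-2}$. Fix such a partition.

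For each cell $I$, draw $U_I$ uniformly from $[-1,1]$, independently, and predict $\operatorname{sign}(H(x)-U_I)$ on $I$. Let $Z_I$ be the probability of the misclassified part of $I$. The $Z_I$ are independent, and $\sum_I\mathbb EZ_I=\operatorname{er}(H)$. Now draw $k$ labeled examples and correct the prediction at those points. Call the result $\hat h$.

For a gap we have $kZ_I\le1/k$, so $\mathbb Ee^{kZ_I}\le\exp((k+1)\mathbb EZ_I)$.

For singleton cells with probabilities $p_I$, any given collection is entirely missed by the labeled sample with probability at most $\prod e^{-kp_I}$. Expanding the product over singletons therefore gives

$$\mathbb E\prod_I\Big(1+\mathbf 1[I\text{ missed}](e^{kZ_I}-1)\Big)\le\prod_I\Big(1+e^{-kp_I}\mathbb E[e^{kZ_I}-1]\Big)\le\prod_I(1+k\mathbb EZ_I).$$

The last step uses $Z_I\le p_I$ and $1-e^{-x}\le x$. Altogether, $\mathbb Ee^{k\operatorname{er}(\hat h)}\le e^{k\operatorname{er}(H)+1}$, and Markov's inequality completes the proof. ∎

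**Theorem 1.** *For every $\gamma\in(0,1]$,*

$$n^{\rm det}\le(1+\gamma)\frac{\beta^2}{\epsilon^2}\big(\sqrt{2L}+\rho+C\big)^2+\frac{C(K+L)}{\gamma\epsilon}+R$$

*holds with each of the following choices:*

- *(a) $\rho=\sqrt{2\ln N}$, $K=\ln N$ and $R=0$, if $|F|\le N$;*
- *(b) $\rho=C\sqrt d$, $K=d\ln\frac2{\gamma\epsilon}$ and $R=0$;*
- *(c) $\rho=C\sqrt D$, $K=d\ln\frac2{\gamma\epsilon}$ and $R=C_FL$, if $D\ge1$, where $C_F$ depends only on $F$.*

*In each case the learner makes its queries in two batches.*

*Proof.* Put

$$\eta=\frac\gamma7,\qquad a=\frac{\epsilon}{(1+\eta)\beta},\qquad\alpha=\frac a{1+a},\qquad r=\frac{\eta\epsilon}{14}.$$

Run every component with a sufficiently small constant multiple of $\delta$ as its confidence parameter. This changes $\sqrt{2L}$ by at most an additive constant. Take $G=F$ in case (a), and the cover of (T1) otherwise.

Apply Lemma 1 and round its output by Lemma 4. Since $1/(1-\alpha)=1+a\le2$, the final error is at most

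$$(1+a)(\nu+3r)+r\le\nu+a\beta+7r\le\nu+\epsilon.$$

The first phase and the rounding use $C(K+L)/(\gamma\epsilon)$ labels of independent random points. These form the first batch.

In cases (a) and (b), use Lemma 2 as the passive learner, with $\rho_n\le\rho$ by (T2). Write $B=\sqrt{2L}+\rho+C$. The bound of Lemma 2 is at most $\alpha$ once

$$\sqrt n\ge B/\alpha+\sqrt{C(K+L)/\alpha}.$$

Here $1/\alpha=1+(1+\eta)\beta/\epsilon\le2/\epsilon$ and $B\le C\sqrt{K+L}$. So it suffices to take

$$\sqrt n\ge(1+\eta)B\beta/\epsilon+C\sqrt{(K+L)/\epsilon}.$$

The claim follows from $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and $(1+\eta)^3\le1+\gamma$.

In case (c), the passive learner first memorizes a sample $S$ of size $C\tau^{-1}(\ln(1/\tau)+L)$. By a union bound, $S$ contains every point of $Q$-probability above $\tau$ with the required confidence. The learner applies Lemma 2 to $\max\{n,n_0\}$ further examples, replacing labels on $S$ by zero. Lemma 3 gives $\rho_n\le C\sqrt D$. On $S$ the learner predicts the memorized label, so $Y(f-h)\le0$ there. The additional cost is at most $C_FL$. ∎

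Lemma 4 fails for noisy labels. For them we use a simpler argument, which is enough when $\delta\to0$ first.

**Theorem 2.** *For every $\gamma\in(0,1/10]$,*

$$\limsup_{\delta\to0}\frac{n^{\rm noisy}}L\le(8+C\gamma)\frac{\beta^2}{\epsilon^2}+\frac C{\gamma^2\epsilon}.$$

*Proof.* Again divide $\delta$ among the constantly many events below. Put $r=\gamma\epsilon$, and take a cover $G$ containing some $f$ with $\operatorname{er}(f)\le\nu+r$. The sign patterns of $G$ divide $\mathcal X$ into $q\le2^{|G|}$ cells. Both $|G|$ and $q$ are bounded independently of $\delta$.

Label $C(q+L)/(\gamma r)$ random examples, with empirical distribution $\hat P$. By Chernoff bounds, all $4^q$ unions $B$ of (cell, label) pairs satisfy

$$(1-\gamma)\hat P(B)-r\le P(B)\le(1+\gamma)\hat P(B)+r.\tag{5}$$

Let $A$ be the union of the cells in which each label makes up at least a fraction $(1-\gamma)/2$ of the sample, including the unsampled cells. Then $\hat P(f\ne Y)\ge(1-\gamma)\hat P(A)/2$. By (5), $P(A)\le w:=(2+C\gamma)\beta$.

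Outside $A$, predict the empirical majority label of each cell. Let $B_1$ be the set of examples outside $A$ on which this prediction errs and $f$ does not. Let $B_2$ be the set on which the reverse happens. Then $(1+\gamma)\hat P(B_1)\le(1-\gamma)\hat P(B_2)$, so (5) gives $P(B_1)\le P(B_2)+2r$.

Inside $A$, minimize the empirical error over $G$ on $n$ examples from $P(\cdot\mid A)$, collected as in Figure 1. If $P(A)\le r$, any prediction on $A$ gives total excess error at most $4r\le\epsilon$. Otherwise, Hoeffding's inequality bounds the total excess error by $3r+w\sqrt{2\ln(C|G|/\delta)/n}$. So $n=\lceil2w^2\ln(C|G|/\delta)/(\epsilon-3r)^2\rceil$ suffices. ∎

## 4 Negative Result

Like [1], we start from a noisy coin and then remove the noise. Define

$$\psi(\delta)=\sqrt{1+2\ln\frac1{2\delta}}-1.$$

Then $\psi(\delta)^2\ge c_0L$ for $\delta\le1/4$, and $\psi(\delta)^2\sim2L$ as $\delta\to0$.

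### 4.1 Lower Bound for the Noisy Case

The sharp constant comes from counting the tosses made on a fair coin, although either answer is acceptable for that coin. The argument is a case of Hoeffding's bound for sequential tests [16].

**Lemma 5.** *A procedure tosses a $\pm1$ coin of mean $\theta$ and outputs a sign. Let $0<t<1$, and suppose that for $\theta=\pm t$ it outputs the wrong sign with probability at most $\delta'<1/2$. Then its expected number $\bar n$ of tosses at $\theta=0$ satisfies $\sqrt{\bar n}\operatorname{artanh}t\ge\psi(\delta')$.*

*Proof.* Assume $\bar n<\infty$, and let $\lambda=\operatorname{artanh}t$. Let $T$ be the number of tosses and $S$ their sum. The likelihood ratio of $\theta=\pm t$ to $\theta=0$ is

$$e^{\pm\lambda S}(\cosh\lambda)^{-T}\ge e^{-\lambda|S|-\lambda^2T/2}.$$

Every output is wrong for one of the two signs. Wald's identity gives $\mathbb E_0S^2=\bar n$. By Jensen's inequality,

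$$2\delta'\ge\mathbb E_0e^{-\lambda|S|-\lambda^2T/2}\ge e^{-\lambda\sqrt{\bar n}-\lambda^2\bar n/2}.$$

Solving for $\lambda\sqrt{\bar n}$ gives the claim. ∎

**Theorem 3.** *If two members of $F$ agree at one point and disagree at another, then*

$$n^{\rm noisy}\ge\frac{\psi(\delta)^2}{\operatorname{artanh}^2(\epsilon/(2\beta))}.$$

*For fixed $F$ and $\beta$, the upper and lower limits of $\epsilon^2n^{\rm noisy}/(\beta^2L)$ as $\delta\to0$ both tend to $8$ as $\epsilon\to0$.*

*Proof.* Give the point of agreement probability $1-2\beta$ and the common label. Give the other point probability $2\beta$ and a label of mean $\theta$. Then $\nu\le\beta$ for every $\theta$. At $\theta=\pm t$, the wrong prediction on the second point has excess error at least $2\beta t$. Apply Lemma 5 and let $t$ decrease to $\epsilon/(2\beta)$. The last statement follows by combining this bound with Theorem 2. ∎

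### 4.2 Lower Bound for Deterministic Targets

We replace each coin by a large block of points whose labels are drawn in advance, a device also used in [1, 5]. The next lemma does this without any loss in the parameters.

For vectors in $\mathbb R^m$, write $\langle u,c\rangle=\frac1m\sum_ju_jc_j$. A *code* is a nonempty set $\mathcal C\subseteq\{-1,1\}^m$ with $\mathcal C=-\mathcal C$. Say that $F$ *contains* $\mathcal C$ if, for every $M$, there are disjoint $M$-point sets $B_1,\dots,B_m$, a further point $x_0$, and a function $s:\mathcal X\to\{-1,1\}$ with the following property. For each $c\in\mathcal C$, some $f_c\in F$ equals $s$ at $x_0$ and equals $c_js$ on $B_j$ for all $j$.

**Lemma 6.** *Suppose $F$ contains $\mathcal C$. Let $\bar n>n^{\rm det}$, $\delta'>\delta$, $0<t<1$ and $\beta t(1-a)>\epsilon$. Then there is a procedure that adaptively tosses $m$ coins and outputs $u\in[-1,1]^m$ such that:*

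1. *its expected number of tosses is at most $\bar n$, whatever the means of the coins;*
2. *if the vector of means is $tc$ with $c\in\mathcal C$, then $\Pr(\langle u,c\rangle\le a)\le\delta'$.*

*Proof.* Take a successful learner with expected cost at most $\bar n$. Let $P_X$ put probability $1-2\beta$ on $x_0$ and spread the rest uniformly over the blocks. When the learner first queries $x\in B_j$, toss coin $j$ to get $\xi_x$, and fix the label of $x$ to be $\xi_xs(x)$. Label all points outside the blocks by $s$. When the learner returns $h$, let $u_j$ be the average of $hs$ on $B_j$.

This simulation has the same law as a run on a deterministic target whose signs $\xi_x$ were all drawn beforehand. If $\bar\xi_j$ is their average on $B_j$, then $\operatorname{er}(f_c)=\beta(1-\langle\bar\xi,c\rangle)$. Since $\mathcal C=-\mathcal C$, every such target has $\nu\le\beta$. This proves the first claim.

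Now let the means be $tc$. We have

$$\operatorname{er}(h)\ge\beta\Big(1-\frac1{mM}\sum_xh(x)s(x)\xi_x\Big),$$

where the sum is over the blocks. Given the run, the unqueried signs are independent and have their original laws. So the average in this display differs from $t\langle u,c\rangle$ by at most $2\bar n/M+M^{-1/2}$ in expected absolute value. Also, $\langle\bar\xi,c\rangle\to t$ in probability as $M\to\infty$. Hence

$$\operatorname{er}(h)-\nu\ge\beta t(1-\langle u,c\rangle)-\zeta_M,$$

where $\zeta_M\to0$ in probability. When $\langle u,c\rangle\le a$, the learner therefore fails, except on an event of vanishing probability. Taking $M$ large proves the second claim. ∎

**Theorem 4.** *If $F$ is rich, then*

$$n^{\rm det}\ge\frac{\psi(\delta)^2}{\operatorname{artanh}^2(\epsilon/\beta)}.$$

*If also $\epsilon\le\beta/4$, then $n^{\rm det}\ge c_0(D+L)\beta^2/\epsilon^2$.*

*Proof.* A rich class contains the code $\{-1,1\}$ with $m=1$. Apply Lemma 6 with $a=0$ and $t>\epsilon/\beta$, and then apply Lemma 5 to the sign of $u$. Letting $t$, $\delta'$ and $\bar n$ decrease to their limits proves the first bound.

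If $D\ge2$, then $F$ contains $\{-1,1\}^m$ with $m=D-1$, because the last shattered set can supply $x_0$. Apply Lemma 6 with $t=3\epsilon/\beta$ and $a=\delta'=1/2$. Draw $c$ uniformly. Let $\mathbb P_t$ and $\mathbb P_0$ be the joint laws of $c$ and the run when the means are $tc$ and $0$, respectively.

The event $E=\{\langle u,c\rangle>1/2\}$ has $\mathbb P_t(E)\ge1/2$. Under $\mathbb P_0$, the vectors $u$ and $c$ are independent, so $\mathbb P_0(E)\le e^{-m/8}$ by Hoeffding's inequality. Each toss contributes at most $t^2$ to the relative entropy. The chain rule and data processing give

$$t^2\bar n\ge\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\ge\mathbb P_t(E)\ln\frac1{\mathbb P_0(E)}-\ln2\ge\frac{D-1}{16}-\ln2.$$

Thus $n^{\rm det}\ge c_0D\beta^2/\epsilon^2$ when $D\ge20$. The first bound covers smaller $D$ and supplies the term in $L$. ∎

Unlike the theorem of [1], Theorem 4 does not require the number of queries to be uniformly bounded. Combining it with Section 3 gives our main result.

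**Theorem 5.** *Let $F$ be a rich VC class, and fix $\beta\in(0,1/2]$. As $\epsilon,\delta\to0$ at any relative rate,*

$$n^{\rm det}=(2+o(1))\,\frac{\beta^2}{\epsilon^2}\ln\frac1\delta.$$

*Moreover, there is $\epsilon_0=\epsilon_0(F,\beta)>0$ such that, for all $\epsilon\le\epsilon_0$ and $\delta\le1/4$,*

$$c_0\frac{\beta^2}{\epsilon^2}\Big(D+\ln\frac1\delta\Big)\le n^{\rm det}\le C\frac{\beta^2}{\epsilon^2}\Big(D+\ln\frac1\delta\Big).$$

*Proof.* Theorem 4 gives both lower bounds. For the upper bounds, take $\gamma=\sqrt\epsilon$ in Theorem 1(c). The last two terms there are $o(\beta^2L/\epsilon^2)$ as $\epsilon\to0$, uniformly in $\delta$. ∎

For $\beta<1/2$, richness is also necessary for a rate of $1/\epsilon^2$. Suppose $F$ is not rich. If the disagreement sets of its pairs have bounded size, then $\tilde O(1/\epsilon)$ labels suffice [5]. Otherwise $\mathcal X$ is infinite and $F$ contains a pair $f,-f$. Any third member would make $F$ rich, so $F=\{f,-f\}$, and $O(L/(1-2\beta)^2)$ labels suffice.

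The argument also applies to passive learning with deterministic labels. Memorize the heavy points and minimize empirical error elsewhere. By Lemma 3 and the bounded differences inequality, $C(D+L)/\epsilon^2+C_FL$ examples suffice. For rich classes, Theorem 4 with $\beta=1/2$ matches the leading term.

The upper bound in [6] uses instead the least VC dimension of a class that approximates every member of $F$ up to a uniformly bounded number of points. That dimension can be much larger than $D$. Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over the primes $q>d$. Let $F$ consist of the graphs of polynomials of degree less than $d$, each in one plane. Distinct graphs share fewer than $d$ points, so $D=1$, while the VC dimension is $d$. For large $q$, any approximating class has at least $q^d$ traces on the $q^2$ points of $\mathbb F_q^2$. By Sauer's lemma, its VC dimension is at least $d/2$. The two dimensions compared in [6] can therefore differ by an arbitrary factor, and it is $D$ that governs the leading term.

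### 4.3 Lower Bound for Finite Classes

In Theorem 1, the costs of confidence and of class size add through their square roots. We finally show that the resulting cross term is necessary. The proof adapts the sphere-packing argument of coding theory [17].

**Theorem 6.** *As $N\to\infty$, $\delta\to0$ and $\epsilon/\beta^2\to0$, at any relative rates,*

$$\sup_{|F|\le N}n^{\rm det}=(2+o(1))\,\frac{\beta^2}{\epsilon^2}\Big(\sqrt{\ln N}+\sqrt{\ln(1/\delta)}\Big)^2,$$

*where the supremum is over classes on a countably infinite domain.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, let $m$ be the largest power of two with $2m\le N$. Let $\mathcal C$ consist of the rows of an $m\times m$ Hadamard matrix and their negatives. Using $m$ infinite blocks and one more point, we obtain a class of $2m$ classifiers that contains $\mathcal C$.

Fix $\gamma\in(0,1/2)$. Apply Lemma 6 with $a=\gamma$, $t=\epsilon/((1-2\gamma)\beta)$ and $\delta'=2\delta$. Draw $c$ uniformly from $\mathcal C$, and let $\mathbb P_\lambda$ be the joint law of $c$ and the run when the means are $c\tanh\lambda$. Put $\lambda_1=\operatorname{artanh}t$.

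Let $n=\lfloor(1+\gamma)\bar n\rfloor$ and $q=\gamma/4$. Let $E_0$ be the event that the procedure stops within $n$ tosses with $\langle u,c\rangle>\gamma$. Let $E_1$ be the event that it stops within $n$ tosses with $\langle u,c\rangle\le\gamma$. By Markov's inequality,

$$\mathbb P_\lambda(E_0)+\mathbb P_\lambda(E_1)\ge2q\quad\text{for every }\lambda.$$

Orthogonality gives $\mathbb E_0\langle u,c\rangle^2\le1/m$, so $\mathbb P_0(E_0)\le1/(\gamma^2m)$. Lemma 6 gives $\mathbb P_{\lambda_1}(E_1)\le2\delta$. Both bounds are eventually smaller than $q$. By continuity, there is a $\lambda\in(0,\lambda_1)$ at which $E_0$ and $E_1$ are equally likely, and so each has probability at least $q$.

Pad or truncate the run to exactly $n$ tosses. Under $\mathbb P_\lambda$, the products of each outcome with the corresponding $c_j$ are independent signs of mean $\tanh\lambda$. Since $(\ln\cosh)''\le1$, for $s>1$ and any $\lambda'$ we have

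$$\mathbb E_{\lambda'}\Big(\frac{d\mathbb P_\lambda}{d\mathbb P_{\lambda'}}\Big)^s\le\exp\big(s(s-1)n(\lambda-\lambda')^2/2\big).$$

Suppose an event has probability at least $q$ under $\mathbb P_\lambda$ and at most $p<q$ under $\mathbb P_{\lambda'}$. Hölder's inequality then gives

$$\frac{n(\lambda-\lambda')^2}2\ge\sup_{s>1}\Big(\frac{\ln(1/p)}s-\frac{\ln(1/q)}{s-1}\Big)=\Big(\sqrt{\ln(1/p)}-\sqrt{\ln(1/q)}\Big)^2.$$

Apply this to $E_0$ with $\lambda'=0$ and to $E_1$ with $\lambda'=\lambda_1$. Taking square roots and adding yields

$$\lambda_1\sqrt n\ge\sqrt{2\ln(\gamma^2m)}+\sqrt{2\ln\frac1{2\delta}}-2\sqrt{2\ln\frac4\gamma}.$$

Now $m>N/4$, $n\le(1+\gamma)\bar n$ and $\lambda_1\sim\epsilon/((1-2\gamma)\beta)$. Let $\bar n$ decrease to $n^{\rm det}$, pass to the stated limit, and then let $\gamma\to0$. ∎

## 5 Conclusions

For every rich VC class, confidence in non-realizable active learning costs asymptotically $2\beta^2/\epsilon^2$ deterministic labels per unit of $\ln(1/\delta)$. The class affects the leading term through its set-shattering dimension, and two batches of queries are enough to attain both bounds.

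Several points remain open. We have not determined the constant multiplying $D$ for individual classes. The constant $8$ for noisy labels is proved only when $\delta$ tends to zero before $\epsilon$. Our lower-order terms, unlike that of [4], do not improve for classes with a finite star number. Finally, our algorithms enumerate a cover of $F$, so they are not computationally efficient in general.
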